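# The Extratron: Learning generalized linear models with any Lipschitz monotone link

Claude

*Autonomous unpublished manuscript*

## Abstract

A vector-valued generalized linear model has conditional mean $u(A(x)\theta)$ for a known link $u:\mathbb R^n\to\mathbb R^n$. The Reflectron of Boffi and Slotine (2020) learns such models from $m$ examples at the rate $m^{-1/2}$ when $u$ is nondecreasing and Lipschitz in each coordinate separately. We determine what happens when $u$ is only a Lipschitz monotone operator, in which case the Reflectron can fail to move at all.

We give a one-pass algorithm, the Extratron, that evaluates the link twice per example and has expected excess risk $O(m^{-1/4})$. The bound holds for any strongly convex potential, bounded covariates and parameters, and centered noise of bounded total variance. It has no further dependence on dimension. In Euclidean geometry, we prove that no algorithm that accesses the link only by evaluating it has a better dimension-free rate. Against $Q$ evaluations, and at a fixed signal-to-noise ratio, our hard instances have dimension $O(\sqrt m\log(mQ))$.

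The obstruction is computational. Under isotropic Gaussian noise, where the lower bound holds, unlimited access to the link restores the rate $m^{-1/2}$. We also recover $m^{-1/2}$ efficiently for links with a Lipschitz Jacobian, and we exhibit classes of links whose optimal black-box exponents fill the interval $[1/4,1/2]$.

## 1 Introduction

Generalized linear models (GLMs) are among the few nonlinear models that can be learned efficiently under every bounded covariate distribution. In a GLM with $n$ outputs and shared weights, $\mathbb E[y|x]=u(A(x)\theta)$, where $A(x)$ is a known $n\times p$ matrix and $\theta\in\mathbb R^p$ is unknown. For $n=1$, the GLM-tron of Kakade et al. (2011) needs only that $u$ be monotone and Lipschitz.

Boffi and Slotine (2020) extended the GLM-tron to general mirror geometries and to several outputs. Their links act coordinatewise, and they asked for algorithms that relax this condition. Their argument extends directly to *cocoercive* links, which satisfy
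$$L\langle u(z)-u(z'),z-z'\rangle\ge |u(z)-u(z')|^2 .$$
Gradients of smooth convex functions, such as the softmax, are of this kind.

In one dimension, cocoercivity means exactly that $u$ is monotone and $L$-Lipschitz. In higher dimensions it is much stronger, because a monotone operator can rotate. The marginal payoffs of a convex-concave game, gyroscopic forces, and incrementally passive nonlinearities are monotone up to sign conventions, but need not be cocoercive.

In this work, we show that monotonicity and Lipschitz continuity still suffice for efficient learning, and that rotation squares the number of examples required. Let $R=LCW$ be the product of the Lipschitz constant, the covariate bound and the parameter bound, and let $\sigma^2$ bound the total noise variance. The optimal dimension-free excess risks in Euclidean geometry are as follows, up to constants, an additive term $R^2/m$, and the trivial cap $R^2$.

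| Link | Access to the link | Optimal rate | Source |
|---|---|---|---|
| Cocoercive | evaluations | $\sigma R\,m^{-1/2}$ | standard |
| Monotone, Lipschitz | evaluations | $\sigma^{3/2}R^{1/2}m^{-1/4}$ | Theorems 3.1 and 4.1 |
| Monotone, Lipschitz, with isotropic Gaussian noise | unlimited | $\sigma R\,m^{-1/2}$ | Theorem 3.3 and Lemma B.3 |

Our upper bounds hold for every strongly convex potential, and the continuous-time form of our algorithm keeps the implicit bias of the Reflectron. The lower bound in the second row is an unconditional oracle bound. It applies to learners that treat the link as a black box, as the GLM-tron and the Reflectron do, in dimensions that grow with $m$.

### 1.1 Related work and significance

The GLM-tron descends from the Isotron (Kalai and Sastry, 2009), and Boffi et al. (2022) develop its mirror descent theory further. Related updates appear in adaptive control (Tyukin et al., 2007) and system identification (Foster et al., 2020). Multiclass versions are built on gradients of convex functions (Agarwal et al., 2014), as is recent work on unknown multiclass links (Lam et al., 2023; Bao et al., 2026). Our links need not have a convex potential.

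The closest earlier work is by Juditsky and Nemirovski (2019). They allow a general monotone link and estimate $\theta$ through the variational inequality for the averaged field $\mathbb E[A^T(u(A\hat\theta)-y)]$. Their recovery guarantees require this field to be strongly monotone. Under our assumptions it can vanish identically, so no solver for that inequality is sufficient. We know of no earlier efficient, dimension-free guarantee for the full class.

Our update borrows the extrapolation step of Korpelevich (1976) and its interpretation as a separating hyperplane (Solodov and Svaiter, 1999). Mishchenko et al. (2020) use one sample for both steps, and Hsieh et al. (2020) use two step sizes. These methods extrapolate in parameter space and control the averaged field. We extrapolate in the space of scores $A(x)\theta$, generally leaving the range of $A(x)$, and we control the prediction error on individual examples. Lemma 3.1 can also be read as a lower bound on the function of Fitzpatrick (1988).

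Our lower bound is in the oracle model of Nemirovski and Yudin (1983). Hidden random directions and radial walls are familiar from lower bounds for convex optimization (Bubeck et al., 2019). The new difficulty is that monotonicity forces every label to leak information about $\theta$. We make this leak as small as possible and then divert it to a part of $\theta$ that is of little use to the learner.

## 2 Problem setting and background

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for a norm on $\mathbb R^p$, and $\|\cdot\|_*$ for its dual.

**Assumption 2.1.**

1. The link $u:\mathbb R^n\to\mathbb R^n$ satisfies $\langle u(z)-u(z'),z-z'\rangle\ge0$ and $|u(z)-u(z')|\le L|z-z'|$ for all $z,z'$.
2. $|A(x)\theta'|\le C\|\theta'\|$ for all $x$ and $\theta'$.
3. The potential $\psi:\mathbb R^p\to[0,\infty]$ is closed and $1$-strongly convex with respect to $\|\cdot\|$, with $\min\psi=0$ and $\psi(\theta)\le W^2/2$.
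4. With $A_t=A(x_t)$ and $\mu_t=u(A_t\theta)$, the labels are $y_t=\mu_t+\xi_t$. Given $x_t$ and all earlier examples, $\xi_t$ has mean zero and $\mathbb E|\xi_t|^2\le\sigma^2$.

We set $R=LCW$ and $\Theta=\{\psi\le W^2/2\}$. The set $\Theta$ is compact and lies within distance $W$ of the minimizer of $\psi$. Predicting with that minimizer therefore has squared error at most $R^2$. Constraints are included by letting $\psi$ be infinite. By *Euclidean geometry* we mean $\|\cdot\|=|\cdot|$ and $\psi=\frac12|\cdot|^2$.

The covariate $x_t$ may depend on the past, as it does along a trajectory of a dynamical system. For iterates $\hat\theta_t$ computed from the first $t-1$ examples, define
$$z_t=A_t\hat\theta_t,\qquad r_t=u(z_t)-\mu_t,\qquad V=\frac1m\sum_{t=1}^m\mathbb E|r_t|^2 .$$
For i.i.d. data, the excess risk of a hypothesis $h$ is $\mathbb E_x|h(x)-u(A(x)\theta)|^2$. In that case $V$ is the expected excess risk of a uniformly chosen iterate.

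Our discrete-time algorithms all have the form
$$w_1=0,\qquad \hat\theta_t=\nabla\psi^*(w_t),\qquad w_{t+1}=w_t-\frac{\tau}{LC^2}A_t^Tg_t, \tag{1}$$
where $\tau>0$ and $g_t\in\mathbb R^n$. The online Reflectron, in dual form, takes $g_t=u(z_t)-y_t$. We use the standard regret bound.

**Lemma 2.1.** *For any $g_1,\dots,g_m$, the iterates (1) satisfy*
$$\sum_{t=1}^m L\langle g_t,z_t-A_t\theta\rangle\le\frac{R^2}{2\tau}+\frac\tau2\sum_{t=1}^m|g_t|^2 .$$

**Proof.** Let $D(w)=\psi(\theta)+\psi^*(w)-\langle w,\theta\rangle$. Then $D\ge0$, $D(0)\le W^2/2$ and $\nabla D(w_t)=\hat\theta_t-\theta$. Put $\lambda=\tau/(LC^2)$. Since $\psi^*$ is $1$-smooth for $\|\cdot\|_*$ and $\|A_t^Tg\|_*\le C|g|$,
$$D(w_{t+1})\le D(w_t)-\lambda\langle g_t,z_t-A_t\theta\rangle+\tfrac12\lambda^2C^2|g_t|^2 .$$
Sum over $t$ and multiply by $L/\lambda$. $\square$

For a cocoercive link, the left side controls the Reflectron's error. For a monotone link it need not. Take $n=2$, $p=1$, $A=(1,0)^T$, $u(z^1,z^2)=(-z^2,z^1)$ and no noise. The squared error is $(\hat\theta-\theta)^2$, but $A^T(u(A\hat\theta)-y)=0$ for every $\hat\theta$. The Reflectron stays at its initialization for every potential.

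## 3 The Extratron Algorithm

We evaluate the residual at a displaced score. Given a *hint* $\hat\mu_t\in\mathbb R^n$, which is a guess for $\mu_t$ made after seeing $y_t$, the Extratron runs (1) with
$$z_t'=z_t+\frac{\hat\mu_t-u(z_t)}{2L},\qquad g_t=u(z_t')-y_t. \tag{2}$$
The hint $\hat\mu_t=u(z_t)$ gives the Reflectron. The following lemma shows that any advantage of the hint over the current prediction becomes progress toward $\theta$.

**Lemma 3.1** (Extrapolation inequality). *Let $u$ be monotone and $L$-Lipschitz. For any $z,z^*,\hat\mu\in\mathbb R^n$, set $\mu=u(z^*)$ and $z'=z+(\hat\mu-u(z))/(2L)$. Then*
$$4L\langle u(z')-\mu,\,z-z^*\rangle\ge|u(z)-\mu|^2-|\hat\mu-\mu|^2 .$$

**Proof.** Let $r=u(z)-\mu$ and $\Delta=u(z)-\hat\mu=2L(z-z')$. Monotonicity gives $\langle u(z')-\mu,z'-z^*\rangle\ge0$, and the Lipschitz bound gives $|u(z')-u(z)|\le|\Delta|/2$. Hence
$$4L\langle u(z')-\mu,z-z^*\rangle\ge2\langle u(z')-\mu,\Delta\rangle\ge2\langle r,\Delta\rangle-|\Delta|^2=|r|^2-|r-\Delta|^2 .\qquad\square$$

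### 3.1 Statistical guarantees

We first reduce predicting a label to denoising it after it has been seen.

**Lemma 3.2** (From denoising to prediction). *Suppose Assumption 2.1 holds. Let each $\hat\mu_t$ be a function of the first $t$ examples, and suppose that $H=\frac1m\sum_t\mathbb E|\hat\mu_t-\mu_t|^2$ is finite. Then $V$ is finite and*
$$V\le H+\frac{2R^2}{\tau m}+\tau\,(9V+3H+6\sigma^2). \tag{3}$$

**Proof.** Let $e_t=\hat\mu_t-\mu_t$. Since $|u(z_t')-u(z_t)|\le\frac12|r_t-e_t|$, we have $|g_t|\le\frac32|r_t|+\frac12|e_t|+|\xi_t|$. By Cauchy–Schwarz,
$$2|g_t|^2\le9|r_t|^2+3|e_t|^2+6|\xi_t|^2 .$$
Together with $|r_t|\le LC(W+\|w_t\|_*)$, this shows by induction that all second moments are finite.

The score $z_t$ is determined before $y_t$ is drawn, so $\mathbb E\langle\xi_t,z_t-A_t\theta\rangle=0$. Lemma 3.1 then gives
$$4L\,\mathbb E\langle g_t,z_t-A_t\theta\rangle\ge\mathbb E|r_t|^2-\mathbb E|e_t|^2 .$$
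Substituting both bounds into Lemma 2.1 proves (3). $\square$

A useful hint is always available: move the current prediction part of the way toward the label.

**Theorem 3.1** (Statistical guarantees for the Extratron). *Suppose Assumption 2.1 holds. Run (1) and (2) with*
$$\hat\mu_t=(1-\kappa)u(z_t)+\kappa y_t,\qquad \kappa=\min\Big\{1,\,3\Big(\frac{R^2}{\sigma^2m}\Big)^{1/4}\Big\},\qquad\tau=\frac{\kappa^2}{24},$$
*where $\kappa=1$ if $\sigma=0$. Then*
$$V\le12\,\frac{\sigma^{3/2}R^{1/2}}{m^{1/4}}+96\,\frac{R^2}{m}.$$

**Proof.** Here $\hat\mu_t-\mu_t=(1-\kappa)r_t+\kappa\xi_t$, so the same induction shows that $H$ and $V$ are finite. The cross term has mean zero, and therefore
$$H\le(1-\kappa)V+\kappa^2\sigma^2\le V+\sigma^2 .$$
By (3),
$$\kappa V\le\kappa^2\sigma^2+\frac{48R^2}{\kappa^2m}+\frac{\kappa^2}{24}(12V+9\sigma^2).$$
Since $\kappa\le1$, this gives
$$V\le\frac{11}{4}\kappa\sigma^2+\frac{96R^2}{\kappa^3m}.$$
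Let $X=\sigma^{3/2}R^{1/2}m^{-1/4}$. The first term is at most $\frac{33}4X$. The second equals $\frac{96}{27}X$ if $\kappa<1$, and $96R^2/m$ otherwise. $\square$

Each step costs two evaluations of $u$, two matrix-vector products and one mirror step. Without noise, the total squared error stays below $96R^2$ at every horizon.

### 3.2 Implicit regularization

For a realizable dataset, the label itself is a perfect hint. The corresponding continuous-time dynamics are
$$\dot w=-\frac1m\sum_{i=1}^mA_i^T\Big[u\Big(A_i\hat\theta+\frac{y_i-u(A_i\hat\theta)}{2L}\Big)-y_i\Big],\qquad\hat\theta=\nabla\psi^*(w),\qquad w(0)=0. \tag{4}$$
The right side is Lipschitz in $w$, so the solution exists for all time. Let $\mathcal E(t)=\frac1m\sum_i|u(A_i\hat\theta(t))-y_i|^2$.

**Theorem 3.2** (Implicit regularization of the Extratron). *Suppose Assumption 2.1 holds with $\sigma=0$. Then $\int_0^\infty\mathcal E\,dt\le2LW^2$ and $\mathcal E(t)\to0$. If $u$ is injective and $\psi$ is differentiable on $\mathbb R^p$, then $\hat\theta(t)$ converges to the interpolating parameter with the smallest value of $\psi$.*

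**Proof.** With $D$ as in Lemma 2.1, Lemma 3.1 gives $\frac{d}{dt}D(w)\le-\mathcal E/(4L)$, which proves the integral bound. Since $D(w)\ge\frac12\|\hat\theta-\theta\|^2$, the trajectory $\hat\theta$ is bounded, and hence so is $\dot w$. Thus $\mathcal E$ is integrable and uniformly continuous, so it tends to zero.

If $u$ is injective, the interpolating parameters form the affine set $\{\theta':A_i\theta'=A_i\theta\text{ for all }i\}$. Every limit point of $\hat\theta$ lies in this set. By (4), $\nabla\psi(\hat\theta)=w$ stays in the span of the rows of the $A_i$, and by continuity the same holds at each limit point. This is the optimality condition for minimizing $\psi$ over the affine set. The minimizer is unique, so the trajectory converges to it. $\square$

### 3.3 Recovering the GLM-tron rate

A better hint gives a better rate. The following hint requires solving a nonconvex problem globally.

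**Theorem 3.3** (Statistical guarantees with unlimited computation). *Suppose Assumption 2.1 holds, the $x_t$ are i.i.d., and the $\xi_t$ are i.i.d. $N(0,\frac{\sigma^2}{n}I)$ and independent of the covariates. Let $\tilde\theta_t$ be the lexicographically first minimizer of $\sum_{i\le t}|y_i-u(A_i\theta')|^2$ over $\theta'\in\Theta$. With $\hat\mu_t=u(A_t\tilde\theta_t)$ and $\tau=\min\{\frac1{18},\frac{R}{\sigma\sqrt m}\}$, the Extratron satisfies*
$$V\le26\,\frac{\sigma R}{\sqrt m}+72\,\frac{R^2}{m}.$$

The proof is given in Appendix A.1. When the link is smooth, we can instead linearize the extrapolation step, which removes the bias caused by label noise.

**Theorem 3.4** (Statistical guarantees for smooth links). *Suppose Assumption 2.1 holds and the Jacobian $\nabla u$ is $\beta$-Lipschitz in operator norm. Restrict $\psi$ to $\Theta$, and run (1) with*
$$g_t=\Big(I-\frac{\kappa}{2L}\nabla u(z_t)\Big)\big(u(z_t)-y_t\big),\qquad\kappa=\min\Big\{1,\frac{L}{2\beta CW}\Big\},\qquad\tau=\min\Big\{\frac\kappa{18},\frac R{\sigma\sqrt m}\Big\}.$$
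*Then*
$$V\le26\,\frac{\sigma R}{\kappa\sqrt m}+144\,\frac{R^2}{\kappa^2m}.$$

The proof is given in Appendix A.2.

## 4 Lower bounds

A *black-box learner with budget $Q$* is a randomized procedure that receives $L,C,W,\sigma$, the map $A(\cdot)$, the law of $x$, an i.i.d. sample of size $m$, and an independent test point. It makes at most $Q$ adaptive queries to $u$ and then outputs a prediction for the test point. A query at $z$ returns $u(z)$ and any derivatives that exist there. All other computation is free, and the prediction need not come from a GLM. The algorithm of Theorem 3.1 is such a learner with $Q=2m+1$.

**Theorem 4.1** (Optimality of the Extratron). *There is an absolute constant $c>0$ with the following property. Let $m,Q\ge1$ and $L,C,W,\sigma>0$. For every black-box learner with budget $Q$, there is an instance of Assumption 2.1, with Euclidean geometry and noise $N(0,\frac{\sigma^2}nI)$, on which its expected excess risk is at least*
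$$c\,\min\Big\{R^2,\ \frac{\sigma^{3/2}R^{1/2}}{m^{1/4}}+\frac{R^2}m\Big\}.$$
*For fixed $\sigma/R$ and large $m$, the instance has $n,p=O(\sqrt m\log(mQ))$.*

### 4.1 A hard link

Fix $\epsilon\in(0,\frac18)$, $\gamma\in(0,\frac16]$, and unit vectors $b_1,\dots,b_N\in\mathbb R^d$ at mutual distance at least $1$. These are public. The link also depends on hidden unit vectors $v_1,v_2,f_1,\dots,f_N\in\mathbb R^d$. We write a score as $z=(a,b)$ with $a=(a_1,a_2)\in\mathbb R^{2d}$ and $b\in\mathbb R^d$. For $x\in\{1,\dots,N\}$, set
$$A(x)(a_1,a_2,t)=(a_1,a_2,tb_x),\qquad\theta=(v_1,v_2,1). \tag{5}$$
Then $n=3d$, $p=2d+1$, $A(x)$ is an isometry, and $|\theta|=\sqrt3$.

Call a score *quiet* if
$$\langle a_1,v_1\rangle\le\frac{|a_1|}{16},\qquad|\langle a_2,v_2\rangle|\le\frac{\gamma|a_2|}8,\qquad\langle b-b_x,f_x\rangle\le\sqrt\gamma\,|b-b_x|\quad\text{for all }x. \tag{6}$$

We build a link that rotates $v_2$ into $\epsilon f_x$ and reveals nothing at quiet scores. Monotonicity forces a component of order $\epsilon^2\gamma$ along $\theta$ into every label. If this component pointed along $v_2$, the learner could soon violate the narrow second condition in (6). An additional convex term moves it onto $v_1$, where a constant correlation is needed.

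**Lemma 4.1** (The hard link). *There are absolute constants $K_0,K\ge1$ and a map $u_0$, not depending on the hidden vectors, with the following property. For every choice of the hidden vectors there is a link $u$ such that:*

1. *For any two scores, with differences denoted by $\Delta$,*
$$\langle\Delta u,\Delta z\rangle\ge\epsilon^2\gamma|\Delta a|^2+|\Delta b|^2,\qquad|\Delta u|^2\le K^2\big(\epsilon^2|\Delta a|^2+|\Delta b|^2\big).$$
*In particular, $u$ is monotone and $K$-Lipschitz.*
2. *$u=u_0$ in a neighborhood of every quiet score.*
3. *$u(A(x)\theta)=\big(9\epsilon^2\gamma\,v_1,\ 0,\ K_0b_x+(1-3\gamma)\epsilon f_x\big)$.*

**Proof.** *A planar function.* Write $s_\pm=\max\{\pm s,0\}$ and define
$$\omega(s,q)=\begin{cases}sq+\frac12s_-^2,&q\le0,\\[2pt]\frac12(s+q)_-^2+\frac12(s-q)_+^2-\frac12(s-2q)_+^2,&q>0.\end{cases}$$
For $q\le0$ we have $\partial_s\omega=q-s_-$ and $\partial_q\omega=s$. For $q>0$,
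$$\partial_s\omega=-(s+q)_-+(s-q)_+-(s-2q)_+,\qquad\partial_q\omega=-(s+q)_--(s-q)_++2(s-2q)_+ .$$
The values and derivatives agree at $q=0$, so $\nabla\omega$ is Lipschitz. The formulas also show that:

- $\omega$ is convex in $s$;
- $\omega=0$ when $|s|\le q$;
- $\nabla\omega(1,\gamma)=(\gamma,\,1-3\gamma)$.

*The hidden term.* Fix a smooth function $\chi_0:[0,\infty)\to[0,1]$ equal to $1$ on $[0,3]$ and to $0$ on $[4,\infty)$. Let $\chi(\cdot)=\chi_0(|\cdot|)$. For $B\in\mathbb R^d$, put
$$B_x=B-b_x/\epsilon,\qquad q_x=\gamma+|B_x|^2-\langle B_x,f_x\rangle,\qquad s_j=\langle a_j,v_j\rangle,$$
and define
$$P(a,B)=\chi(a)\Big[\gamma\,(4s_1-s_2-2)_+^2+\sum_{x=1}^N\chi(B_x)\,\omega(s_2,q_x)\Big].$$
The centers $b_x/\epsilon$ are more than $8$ apart, so the terms of the sum have disjoint supports. Where $|a|\le4$ and $|B_x|\le4$, we have $|s_j|\le4$, $|q_x|\le21$, $|\nabla q_x|\le9$ and $\nabla^2q_x=2I$. The gradient and Hessian of $\chi$ are bounded in operator norm independently of dimension. Hence $\nabla P$ is $K_1$-Lipschitz for an absolute constant $K_1\ge1$.

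*The link.* Let $K_0=5K_1$ and $K=7K_1$. Define
$$\Gamma(a,B)=\frac{K_0}2(|a|-2)_+^2+\frac\gamma2|a|^2-\frac{K_0}2|B|^2+P(a,B),$$
$$u(a,b)=\big(\epsilon^2\,\nabla_a\Gamma(a,b/\epsilon),\ -\epsilon\,\nabla_B\Gamma(a,b/\epsilon)\big).$$
Let $u_0$ be given by the same formulas with $P=0$.

*Property 1.* Since $K_0-K_1\ge1$, the function $\Gamma$ is $1$-strongly concave in $B$. We claim that $\frac{K_0}2(|a|-2)_+^2+P$ is convex in $a$. On $\{|a|<3\}$ we have $\chi(a)=1$, and every term is convex. On $\{|a|>5/2\}$ the first term has Hessian at least $K_0(1-2/|a|)I\succeq K_1I$, which compensates for $P$. These open sets cover $\mathbb R^{2d}$ and convexity is a local property, so the claim holds. Thus $\Gamma$ is $\gamma$-strongly convex in $a$.

Applying Lemma B.1 to $\Gamma-\frac\gamma2|a|^2+\frac12|B|^2$ gives
$$\langle\Delta u,\Delta z\rangle=\epsilon^2\big(\langle\Delta\nabla_a\Gamma,\Delta a\rangle-\langle\Delta\nabla_B\Gamma,\Delta B\rangle\big)\ge\epsilon^2\big(\gamma|\Delta a|^2+|\Delta B|^2\big),$$
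where $\Delta B=\Delta b/\epsilon$. This is the first inequality. The second follows because $\nabla\Gamma$ is $K$-Lipschitz and $|\Delta u|\le\epsilon|\Delta\nabla\Gamma|$.

*Property 2.* Let $(a,b)$ be quiet. If $|a|>4$, then $P$ vanishes near $(a,b/\epsilon)$. Otherwise $s_1\le\frac14$ and $|s_2|\le\gamma/2$, so $4s_1-s_2-2<0$. Moreover, for every $x$,
$$q_x\ge\gamma+|B_x|^2-\sqrt\gamma\,|B_x|\ge\tfrac34\gamma>|s_2| .$$
So $P$ again vanishes in a neighborhood.

*Property 3.* At $A(x)\theta$ we have $|a|=\sqrt2$, $s_1=s_2=1$, $B_x=0$ and $q_x=\gamma$. The first term of $\Gamma$ vanishes nearby, and $\chi(a)=\chi(B_x)=1$ nearby. Therefore
$$\nabla_{a_1}\Gamma=(\gamma+8\gamma)v_1,\qquad\nabla_{a_2}\Gamma=(\gamma-2\gamma+\gamma)v_2=0,\qquad\nabla_B\Gamma=-K_0b_x/\epsilon-(1-3\gamma)f_x.\qquad\square$$

### 4.2 Hiding the link

The next lemma shows that weak observations of a direction almost never lead to a well-correlated query.

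**Lemma 4.2.** *Let $f$ be uniform on the unit sphere of $\mathbb R^d$. Suppose we observe $\rho f+\zeta_1,\dots,\rho f+\zeta_k$, where the $\zeta_i$ are i.i.d. $N(0,\frac{\sigma^2}{3d}I)$ and independent of $f$. Let $e\in\mathbb R^d$ be a function of these observations and of independent side information. If $t\in(0,1)$ and $12k\rho^2\le t^2\sigma^2$, then*
$$\Pr\big(\langle e,f\rangle>t|e|\big)\le\exp(-dt^2/8).$$

**Proof.** Compare with the law under which $f$ has the same distribution but the observations are pure noise. Under that law $e$ is independent of $f$, so the event has probability at most $\exp(-dt^2/2)$ by Lemma B.2. The likelihood ratio has second moment $\exp(3dk\rho^2/\sigma^2)\le\exp(dt^2/4)$. Cauchy–Schwarz gives the claim. $\square$

**Lemma 4.3** (Error on the hard link). *Let $N=4(m+1)^2$ and $d=\lceil512\gamma^{-2}\log(8Q(N+3))\rceil$. Suppose that*
$$12\epsilon^2\le\gamma\sigma^2\qquad\text{and}\qquad500\sqrt m\,\epsilon^2\gamma\le\sigma. \tag{7}$$
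*Let $x$ be uniform on $\{1,\dots,N\}$ and let the noise be $N(0,\frac{\sigma^2}{3d}I)$. For every black-box learner with budget $Q$, some choice of the hidden vectors makes its expected excess risk at least $\epsilon^2/16$.*

**Proof.** The vectors $b_x$ exist. Indeed, $N^2e^{-d/8}<1$, so by Lemma B.2 independent uniform unit vectors have all inner products below $\frac12$ with positive probability.

Draw the hidden vectors independently and uniformly. With probability at least $\frac78$, the $m$ training covariates and the test covariate $x_0$ are distinct. Condition on any such covariates.

Consider a *simulated run*, in which the learner receives the true sample but its queries are answered by $u_0$. In this run the hidden vectors affect the learner only through the labels. By Property 3, the labels contain:

- $m$ noisy observations of $9\epsilon^2\gamma v_1$;
- no observation of $v_2$;
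- at most one noisy observation of $(1-3\gamma)\epsilon f_x$ for each $x$, and none for $x=x_0$.

Fix one query of the simulated run. Apply Lemma 4.2 to $v_1$ with $t=\frac1{16}$, to $\pm v_2$ with $t=\gamma/8$, and to each $f_x$ with $t=\sqrt\gamma$. Its hypothesis follows from (7), since $12\cdot81\cdot256\le500^2$. In every case $t\ge\gamma/8$. Thus each of the $N+3$ inequalities in (6) fails with probability at most $\exp(-d\gamma^2/512)$.

By a union bound, all $Q$ simulated queries are quiet with probability at least $\frac78$. On that event, Property 2 and induction over the queries show that the real run coincides with the simulated run.

The simulated prediction is independent of $f_{x_0}$. Write its last block as $K_0b_{x_0}+e$. With probability at least $\frac12$ we have $\langle e,f_{x_0}\rangle\le0$, and then its squared error is at least $(1-3\gamma)^2\epsilon^2\ge\epsilon^2/4$.

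The real run therefore has squared error at least $\epsilon^2/4$ with probability at least $\frac78(\frac12-\frac18)\ge\frac14$. This bounds the risk averaged over the hidden vectors, so some choice of them attains the bound. $\square$

**Proof of Theorem 4.1.** Rescaling parameters, scores and labels maps a problem to any other with the same ratio $\sigma/R$, and multiplies the risk in proportion to $R^2$. We may therefore take $L=K$, $C=1$ and $W=\sqrt3$, so that $R$ is an absolute constant. Set
$$\epsilon^2=\tfrac1{80}\min\{1,\ \sigma^2,\ \sigma^{3/2}m^{-1/4}\},\qquad\gamma=12\epsilon^2/\sigma^2 .$$
Then $\epsilon<\frac18$ and $\gamma\le\frac16$. Condition (7) holds because
$$500\sqrt m\,\epsilon^2\gamma=6000\sqrt m\,\epsilon^4/\sigma^2\le\tfrac{6000}{6400}\,\sigma .$$
Lemma 4.3 gives the lower bound $\epsilon^2/16$. Lemma B.3 gives the lower bound $R^2/(8m)$.

If $\sigma^2\ge\sigma^{3/2}m^{-1/4}$, the larger of these two bounds has the required order. Otherwise $\sigma<m^{-1/2}$, so $\sigma^{3/2}m^{-1/4}<1/m$ and the second bound suffices. For fixed $\sigma$ and large $m$, the first bound is the larger and $\gamma$ has order $m^{-1/4}$, so $d=O(\sqrt m\log(mQ))$. $\square$

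### 4.3 Between cocoercive and monotone

The same construction shows how the rate depends on the amount of rotation allowed. For $\alpha\in[2,\infty)$, say that a link has *order $\alpha$* if, for all pairs of scores,
$$L^{\alpha-1}|\Delta z|^{\alpha-2}\langle\Delta u,\Delta z\rangle\ge|\Delta u|^\alpha. \tag{8}$$
Equivalently, when $\Delta u\ne0$, the cosine of the angle between $\Delta u$ and $\Delta z$ is at least $(|\Delta u|/(L|\Delta z|))^{\alpha-1}$. Such links are monotone and $L$-Lipschitz, and the classes increase with $\alpha$. Order $2$ is cocoercivity. By order $\infty$ we mean monotone and $L$-Lipschitz.

**Theorem 4.2** (Optimal rates for links of order $\alpha$). *Fix $\alpha\in[2,\infty]$ and $L,C,W,\sigma>0$. Consider i.i.d. instances of Assumption 2.1 in all dimensions, with Euclidean geometry and a link of order $\alpha$. For every $Q\ge2m+1$, the minimax expected excess risk of black-box learners with budget $Q$ is of order*
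$$m^{-1/\min\{\alpha,4\}},$$
*with constants independent of $m$ and $Q$. This rate is attained by the online Reflectron restricted to $\Theta$ when $\alpha\le4$, and by the Extratron when $\alpha\ge4$.*

The proof is given in Appendix A.3.

## 5 Broader Impact

Monotonicity and Lipschitz continuity of the link suffice to learn bounded vector-valued GLMs in any strongly convex geometry. Because Theorem 3.1 allows dependent covariates, it also bounds one-step prediction error along a single trajectory with bounded features, without a mixing assumption. This may be useful for adaptive systems with passive nonlinearities, although a prediction bound does not by itself ensure closed-loop safety.

The results have three main limitations. The model must be well specified, and the statistical bounds hold in expectation. Theorem 4.1 does not cover learners that inspect a formula for the link, and it does not determine the best efficient rate when $n$ or $p$ is fixed. Finally, we do not know whether Theorem 3.3 extends to arbitrary noise of bounded variance.

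## A Omitted proofs

### A.1 Proof of Theorem 3.3

Fix $t$ and condition on the covariates. Since $\theta\in\Theta$, the definition of $\tilde\theta_t$ gives
$$\sum_{i\le t}|u(A_i\tilde\theta_t)-\mu_i|^2\le2\sup_{\theta'\in\Theta}\sum_{i\le t}\langle\xi_i,u(A_i\theta')-\mu_i\rangle .$$
Let $S=\sum_{i\le t}A_i^T\xi_i$. The noise is isotropic and $u$ is $L$-Lipschitz, so the Gaussian process in the supremum has increments no larger in $L^2$ than those of $L\langle S,\theta'\rangle$. By Lemma B.4, its expected supremum is at most $L\,\mathbb E\sup_\Theta\langle S,\theta'\rangle$.

For $s>0$ and $\theta'\in\Theta$, Fenchel's inequality gives $s\langle S,\theta'\rangle\le W^2/2+\psi^*(sS)$. Applying the smoothness of $\psi^*$ one summand at a time, with $\psi^*(0)=0$, gives $\mathbb E\psi^*(sS)\le s^2C^2\sigma^2t/2$. Optimizing over $s$ yields $\mathbb E\sup_\Theta\langle S,\theta'\rangle\le CW\sigma\sqrt t$. Hence
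$$\mathbb E\sum_{i\le t}|u(A_i\tilde\theta_t)-\mu_i|^2\le2\sigma R\sqrt t .$$

Now remove the conditioning. The estimator $\tilde\theta_t$ is symmetric in the $t$ i.i.d. examples, so all terms of the sum have the same expectation. Thus $\mathbb E|\hat\mu_t-\mu_t|^2\le2\sigma R/\sqrt t$ and $H\le4\sigma R/\sqrt m$. By (3) and the choice of $\tau$,
$$\frac V2\le\frac76H+\frac{36R^2}m+\frac{8\sigma R}{\sqrt m},$$
which proves the theorem. $\square$

### A.2 Proof of Theorem 3.4

Condition on $x_t$ and the past. Apply Lemma 3.1 with the hint $u(z_t)-\kappa r_t$, which is used only in the analysis. With $z'=z_t-\kappa r_t/(2L)$,
$$4L\langle u(z')-\mu_t,z_t-A_t\theta\rangle\ge\big(1-(1-\kappa)^2\big)|r_t|^2\ge\kappa|r_t|^2 .$$
The conditional mean of $g_t$ is $\bar g_t=r_t+\nabla u(z_t)(z'-z_t)$. By Taylor's theorem,
$$|\bar g_t-(u(z')-\mu_t)|\le\frac{\beta\kappa^2|r_t|^2}{8L^2}.$$
Both $\hat\theta_t$ and $\theta$ lie in $\Theta$, so $|z_t-A_t\theta|\le2CW$. Therefore
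$$4L\langle\bar g_t,z_t-A_t\theta\rangle\ge\kappa\Big(1-\frac{\kappa\beta CW}L\Big)|r_t|^2\ge\frac\kappa2|r_t|^2 .$$
Also $|g_t|\le\frac32|r_t-\xi_t|$. Lemma 2.1 now gives
$$\frac\kappa2V\le\frac{2R^2}{\tau m}+\frac92\tau(V+\sigma^2).$$
With the stated $\tau$, this yields $\frac\kappa4V\le\frac{36R^2}{\kappa m}+\frac{13}2\frac{\sigma R}{\sqrt m}$. $\square$

### A.3 Proof of Theorem 4.2

*Upper bound.* For $\alpha\ge4$, use Theorem 3.1. For $\alpha\le4$, restrict $\psi$ to $\Theta$ and take $g_t=r_t-\xi_t$. Then $L|z_t-A_t\theta|\le2R$ and $\mathbb E|g_t|^2\le4R^2+\sigma^2$. By (8),
$$L\langle r_t,z_t-A_t\theta\rangle\ge|r_t|^\alpha/(2R)^{\alpha-2}.$$
Lemma 2.1 with $\tau=R/\sqrt{m(4R^2+\sigma^2)}$, followed by Jensen's inequality, gives
$$V^{\alpha/2}\le\frac1m\sum_t\mathbb E|r_t|^\alpha\le(2R)^{\alpha-2}R\sqrt{\frac{4R^2+\sigma^2}m}.$$
Thus $V=O(m^{-1/\alpha})$.

*Lower bound.* The classes increase with $\alpha$, so we may assume $\alpha\in[2,4]$. Rescale so that $L=6K^2$, $C=1$ and $W=\sqrt3$. Set
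$$\epsilon^\alpha=\frac{c_0}{\sqrt m},\qquad\gamma=\max\Big\{\frac{\epsilon^{\alpha-2}}6,\ \frac{12\epsilon^2}{\sigma^2}\Big\}.$$
For $\epsilon\le1$ we have $\epsilon^2\gamma\le(\frac16+12\sigma^{-2})\epsilon^\alpha$. Hence, if $c_0>0$ is small enough in terms of $\sigma$, then $\epsilon<\frac18$, $\gamma\le\frac16$ and (7) hold for all $m$.

By Property 1 of Lemma 4.1 and the convexity of $t\mapsto t^{\alpha/2}$,
$$|\Delta u|^\alpha\le K^\alpha|\Delta z|^{\alpha-2}\big(\epsilon^\alpha|\Delta a|^2+|\Delta b|^2\big)\le6K^\alpha|\Delta z|^{\alpha-2}\langle\Delta u,\Delta z\rangle .$$
Since $6K^\alpha\le L^{\alpha-1}$, the hard link has order $\alpha$. Lemma 4.3 gives risk at least $\epsilon^2/16$, which is of order $m^{-1/\alpha}$. $\square$

## B Required results

**Lemma B.1** (Rockafellar, 1970). *If $G(a,B)$ is differentiable, convex in $a$ and concave in $B$, then $(\nabla_aG,-\nabla_BG)$ is monotone.*

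**Lemma B.2** (Spherical caps; Ball, 1997). *If $f$ is uniform on the unit sphere of $\mathbb R^d$, $e$ is a fixed unit vector and $0\le t<1$, then $\Pr(\langle e,f\rangle\ge t)\le\exp(-dt^2/2)$.*

**Lemma B.3** (Standard lower bound for linear regression). *Let $\sigma>0$ and $p=\min\{2m,\lceil2R\sqrt m/\sigma\rceil\}$. With $n=1$, $u(z)=Lz$, Euclidean geometry and noise $N(0,\sigma^2)$, every estimator has expected excess risk at least $R^2/(4p)$ on some instance. This quantity is at least $R^2/(8m)$ and at least $\frac1{12}\min\{R^2,\sigma R/\sqrt m\}$.*

**Proof.** Let $A(x)$ be $C$ times a uniformly random coordinate functional, and let $\theta$ have independent uniform coordinates $\pm W/\sqrt p$. Flipping one coordinate changes the law of the sample by at most $m/p$ in total variation, and by $2mR^2/(p\sigma)^2$ in relative entropy. By the choice of $p$ and Pinsker's inequality, the total variation is at most $\frac12$. Every estimator therefore misses the sign of the test coordinate with probability at least $\frac14$. When it does, its squared error is at least $R^2/p$. $\square$

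**Lemma B.4** (Sudakov–Fernique; Vershynin, 2018, Theorem 7.2.11). *Let $X$ and $Y$ be centered separable Gaussian processes on the same index set. If $\mathbb E(X_s-X_t)^2\le\mathbb E(Y_s-Y_t)^2$ for all $s,t$, then $\mathbb E\sup X\le\mathbb E\sup Y$.*
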